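\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\Train}{\mathrm{Train}}

\title{From Learning Curves to Sample Sieving: Minimax Rates for\\ Identifying Noisy Labels under Tsybakov and Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample sieving rests on the belief that a model that generalizes from correct labels can also be used to find the incorrect ones. The guarantees for confidence-based sieves assume much more, namely that a model trained on noisy data is already accurate. We ask what follows from generalization on correct labels alone. Suppose that a learner, which may memorize arbitrary labels, has error at most $L(m)$ when an oracle removes the noisy samples from a training set of size $m$. We consider instance-dependent noise that preserves the Bayes classifier and satisfies the Tsybakov or Massart condition. We give a sieve, SECOS, whose expected error on $n$ samples is bounded in terms of $L$ and the noise condition, with no capacity assumption and no dependence on the number of classes. For every nonincreasing $L$ with $L(1)=1$ and $mL(m)$ nondecreasing, we prove worst-case lower bounds that match up to constant factors. For $L(m)=m^{-a}$ and Tsybakov exponent $\gamma$, the minimax sieving error has order $n^{-a\gamma/(\gamma+2a)}$ if $1/2<a\le1$, and $(\log n/n)^{a\gamma/(\gamma+1)}$ if $0<a<1/2$. We also show that, under Massart noise, black-box methods that only exclude samples can be polynomially worse than methods that correct labels. These results are statistical: SECOS takes exponential time.
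\end{abstract}

\section{Introduction}
Deep neural networks generalize well from correctly annotated data, but they can also fit arbitrary labels~\citep{zhang}. Annotation errors are therefore memorized along with everything else. These errors may be \emph{symmetric}, may \emph{flip} a class into an adjacent one, or may be \emph{instance-dependent}~\citep{xia}.

One response is to estimate the noise and correct the loss~\citep{patrini}. Another, \emph{sample sieving}, leaves the learner unchanged and tries to remove the mislabeled samples. The CONFES algorithm of \citet{confes} does this with a single model. It keeps a sample if its \emph{confidence error}, the gap between the model's confidence in the predicted and the given label, is below a threshold that decreases to zero. Its analysis, which builds on \citet{zheng}, bounds the probability of a wrong decision by $\beta[O(\epsilon)]^\gamma$ under a Tsybakov condition, with an extra term for accepted noisy labels. Here $\epsilon$ is the uniform error of the model as an estimate of the noisy class probabilities. The bound thus presupposes that memorization has been avoided: a model that is fully confident in even one noisy label has $\epsilon\ge1/2$.

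What a practitioner has reason to believe is only that the learner \emph{would} work if the sieve were perfect. This belief is described by a learning curve. Is it enough to identify the noisy labels, and how accurately? We answer both questions for noise that preserves the Bayes classifier and satisfies the Tsybakov or Massart condition.

\paragraph{Contributions.} All our bounds are in expectation, and we do not restrict running time.
\begin{itemize}
\item We introduce the \emph{confirmation error} of a proposed sieve: the frequency with which a model trained on a small sieved subsample contradicts the sieve elsewhere. \emph{SElf-COnfirming Sieving} (SECOS) trades the number of kept samples against confirmation errors at several training sizes. We bound its sieving error and excess risk for every learner and every such distribution, using only the learner's curve under a perfect sieve (Theorems~\ref{thm:master} and~\ref{thm:upper}).
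\item For every \emph{regular} curve $L$ (nonincreasing, $L(1)=1$, $mL(m)$ nondecreasing), we construct a learner and binary problems with curve $O(L)$ on which no procedure improves these bounds by more than a constant factor (Theorem~\ref{thm:lower}). Table~\ref{tab:rates} lists the rates for power laws.
\item The Tsybakov rates change form at exponent $1/2$. For slower curves, which are common in practice~\citep{hestness}, a few hard samples can hide the correct label of a polynomially larger region.
\item For binary Massart noise and learners with noise-free error $O(m^{-a})$, the best worst-case error of a black-box method that only excludes and duplicates samples has order $n^{-a/(1+a)}$. Label correction achieves $(\log n/n)^a$ (Theorem~\ref{thm:sep}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Minimax rates, up to constants, when the learner has error $O(m^{-a})$ under a perfect sieve.}
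\label{tab:rates}
\begin{tabular}{llll}
\toprule
Noise & Exponent & Sieving error & Excess risk\\
\midrule
Tsybakov & $1/2<a\le1$ & $n^{-a\gamma/(\gamma+2a)}$ & $n^{-a(1+\gamma)/(\gamma+2a)}$\\
Tsybakov & $a=1/2$ & $(\log^3n/n)^{\gamma/(2+2\gamma)}$ & $(\log^3n/n)^{1/2}$\\
Tsybakov & $0<a<1/2$ & $(\log n/n)^{a\gamma/(1+\gamma)}$ & $(\log n/n)^a$\\
Massart, fixed gap $\Delta_0\le1/2$ & $0<a\le1$ & $(\log n/n)^a$ & $(\log n/n)^a$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Most sieving methods score samples one at a time, by their loss under a second network~\citep{coteaching}, by a likelihood ratio~\citep{zheng}, or by confidence error~\citep{confes}. Judging a label with a model that was not trained on it is an old idea~\citep{brodley,chen}. Searching for a labeling from which a model generalizes has been used in unsupervised learning~\citep{gadetsky}. Our metric draws on both ideas.

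Statistical learning theory derives fast rates from the complexity of a hypothesis class. \citet{tsybakov} obtains the excess risk in the first row of Table~\ref{tab:rates}, for $1/2<a<1$, when the bracketing entropy at scale $\delta$ is $O(\delta^{1-1/a})$. \citet{qhan} treats larger classes of sets. For VC classes, \citet{massart} show that a logarithmic factor can be necessary under bounded noise, and \citet{hanneke} remove it under Tsybakov noise. We assume no class. The learner may have unbounded capacity and need only succeed on the distribution at hand.

The closest work on arbitrary learners is the reduction of \citet{hopkins}, which has a precursor in \citet{benedek}. It trains on all labelings, or subsets, of $m$ points and selects a model by validation. This gives excess risk $L(m)+\sqrt{m/n}$ up to constants. With a standard hold-out bound (Lemma~\ref{lem:holdout}), the second term improves to $(m/n)^{(1+\gamma)/(2+\gamma)}$ under Tsybakov noise and to $m/n$ under Massart noise. These excess risks are polynomially larger than those in Table~\ref{tab:rates}.

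Our upper bound controls overfitting through mutual information~\citep{russo,xu}, in its single-sample~\citep{bu} and chained~\citep{asadi} forms. Using a prediction guarantee to bound complexity goes back to \citet{haussler}. Our lower bound uses a second-moment version of soft covering~\citep{wyner}. Noise that makes labels look independent of the features also underlies computational lower bounds~\citep{nasser}; in our construction it does so information-theoretically.

\section{SECOS: SElf-COnfirming Sieving}
We fix the setting, define the metric, and prove a general bound for the resulting sieve. We then choose its parameters.

\subsection{Background}
We observe $n$ i.i.d.\ samples $z_i=(x_i,\tilde y_i)$ with labels in $\{1,\dots,k\}$. Let $\tilde{\mathcal P}_y(x)=\Pr[\tilde y=y\mid x]$ and
\[
f(x)=\arg\max_y\tilde{\mathcal P}_y(x),\qquad
\Delta(x)=\tilde{\mathcal P}_{f(x)}(x)-\max_{y\ne f(x)}\tilde{\mathcal P}_y(x).
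\]
The target is $f$; that is, we assume that the noise preserves the Bayes classifier. As in the analysis of CONFES, a sample is \emph{clean} if $\tilde y=f(x)$ and \emph{noisy} otherwise. The excess risk of a classifier $h$ satisfies
\begin{equation}\label{eq:risk}
R(h):=\Pr[h(x)\ne\tilde y]-\Pr[f(x)\ne\tilde y]\ \ge\ \E\big[\Delta(x)\one\{h(x)\ne f(x)\}\big].
\end{equation}
The \emph{Massart condition} is $\Delta\ge\Delta_0>0$. The \emph{Tsybakov condition} is $\Pr[\Delta\le t]\le\beta t^\gamma$ for all $t>0$, where $\beta,\gamma>0$. Every event $F$ satisfies $\Pr[F]\le\Pr[\Delta\le t]+\E[\Delta\one_F]/t$. Under the Tsybakov condition, balancing the two terms gives
\begin{equation}\label{eq:tsy}
\Pr[F]\le2\beta^{1/(1+\gamma)}\,\E[\Delta\one_F]^{\gamma/(1+\gamma)}.
\end{equation}

A \emph{learner} is any measurable map from finite lists of labeled points to classifiers. A sieve gives each sample a \emph{verdict} from a set $V$ of size $q$. Our main interest is \emph{exclusion}, where the verdict is to keep or discard the sample. The same proof covers \emph{correction}, where the verdict is a new label. Table~\ref{tab:notation} defines both modes. In exclusion mode, $v_h$ is the CONFES rule at threshold zero, up to ties between classes. In both modes,
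\[
r_h(z):=r(v_h(z),z)=\one\{h(x)=\tilde y\},\qquad\text{and}\qquad h(x)=f(x)\ \Rightarrow\ v_h(z)=v_f(z).
\]

\begin{table}[ht]
\centering
\caption{Notation for the two modes.}
\label{tab:notation}
\begin{tabular}{llll}
\toprule
Notation & Meaning & Exclusion ($q=2$) & Correction ($q=k$)\\
\midrule
$V$ & Set of verdicts & $\{0,1\}$ & $\{1,\dots,k\}$\\
$v_h(z)$ & Verdict of classifier $h$ & $\one\{h(x)=\tilde y\}$ & $h(x)$\\
$r(v,z)$ & Whether the given label is kept & $v$ & $\one\{v=\tilde y\}$\\
$\Train((z_i,v_i)_i)$ & Output of the learner on & the $z_i$ with $v_i=1$ & all $(x_i,v_i)$\\
\bottomrule
\end{tabular}
\end{table}

The correct verdicts are $v_i^*=v_f(z_i)$. The \emph{sieving error} of verdicts $\hat v$ is
\[
\Perr=\frac1n\sum_{i=1}^n\Pr[\hat v_i\ne v_i^*].
\]
In exclusion mode, this counts both accepted noisy samples and rejected clean ones.

Let $h_m^*=\Train((z_i,v_i^*)_{i\le m})$. We call $L$ an \emph{oracle curve} if $\Pr[h_m^*(x)\ne f(x)]\le L(m)$ for all $m\ge1$, where $x$ is a fresh point. We assume nothing about the learner on other inputs. In correction mode, $L$ bounds the ordinary noise-free learning curve. In exclusion mode, if the flip probability $\Pr[\tilde y\ne f(x)\mid x]$ is a constant $\eta$, the oracle keeps an ordinary noise-free sample of size $\mathrm{Bin}(m,1-\eta)$. This is the case for symmetric and pairflip noise applied to deterministic labels.

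Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta,\gamma,\Delta_0,q$ and, for power laws, the exponent $a$.

\subsection{Confirmation Error as the Sieving Metric}
Fix the data, a vector $v\in V^n$, and a size $m<n$. Draw distinct indices $i_1,\dots,i_m,i$ uniformly at random, and let $h=\Train((z_{i_t},v_{i_t})_{t\le m})$. The \emph{confirmation error} of $v$ is
\[
C_m(v)=\Pr\nolimits_{i_1,\dots,i_m,i}\,[\,v_h(z_i)\ne v_i\,].
\]
Choose sizes $1\le m_0<\dots<m_J\le n/2$ and weights $0<s_0\le\dots\le s_J\le s_{J+1}=1/2$. The score of $v$ is
\begin{equation}\label{eq:score}
S(v)=\frac1n\sum_{i=1}^nr(v_i,z_i)-6\sum_{j=0}^Js_{j+1}C_{m_j}(v).
\end{equation}
The weight $s_0$ is used only in the analysis. Let $\hat v$ be a uniformly random maximizer of $S$, and let $\hat h=\Train((z_i,\hat v_i)_{i\le m_J})$.

The usual justification of cross-validation does not apply to $\hat v$. The verdicts are chosen after all labels have been seen, so they could pass information about held-out labels to the learner. We show that this leak limits itself. Verdicts that are nearly correct, or that a smaller model already predicts, have little entropy and so carry little information.

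\subsection{Probability of Error}
We write $H$ for entropy and $I$ for mutual information. The first lemma converts information into overfitting, and the second bounds the entropy of a verdict that has two predictors.

\begin{lemma}\label{lem:info}
Let $z'$ be a copy of $z$ independent of $(W,z)$, and let $|\phi|\le1$. For $0<s\le1/2$,
\[
\E\phi(W,z)-\E\phi(W,z')\le s\,\E\phi(W,z)^2+I(W;z)/s.
\]
If $0\le\phi\le1$, then $\E\phi(W,z)\le2\,\E\phi(W,z')+4I(W;z)$.
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality states that $\E_PF\le\mathrm{KL}(P\|Q)+\log\E_Qe^F$ for bounded $F$. Taking $F=\log(1+s\phi)$ gives $\E\log(1+s\phi(W,z))\le I(W;z)+s\,\E\phi(W,z')$. Now use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. For the second claim, take $s=1/2$ and use $\phi^2\le\phi$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $U$ take values in $V$. Let $g,g'\in V$ and $b,t\ge0$ be functions of a random variable $W$. Then
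\[
H(U\mid W)\le\E\big[b\one\{U\ne g\}+t\one\{U\ne g'\}+(q-1)e^{-b-t}\big].
\]
\end{lemma}
\begin{proof}
Entropy is at most cross-entropy with the distribution proportional to $\exp(-b\one\{u\ne g\}-t\one\{u\ne g'\})$. Its normalizer equals $1+(q-1)e^{-b-t}$ if $g=g'$, and is smaller by $(1-e^{-b})(1-e^{-t})$ otherwise. Finally, $\log(1+u)\le u$.
\end{proof}

The next theorem needs no condition on $\Delta$. It bounds the expected excess risk and a weighted sieving error,
\[
R=\E R(\hat h),\qquad\rho=\frac1n\sum_{i=1}^n\E\big[\Delta(x_i)\one\{\hat v_i\ne v_i^*\}\big].
\]

\begin{theorem}\label{thm:master}
For $0\le l\le J$, put
\[
\omega_l=\frac{3m_l}{n}\sum_{j=l}^J\frac1{s_j},\qquad t_l=\frac{2^{-l-5}}{\omega_l},\qquad b_0=0,\qquad b_l=\frac{4s_l}{\omega_l}\quad(l\ge1).
\]
In either mode, for every learner and distribution with oracle curve $L$,
\[
\frac R2+\frac\rho8\le6\sum_{j=0}^Js_{j+1}L(m_j)+s_0\Pr[\Delta<16s_0]+(q-1)\sum_{l=0}^J\omega_le^{-b_l}\,\E e^{-t_l\Delta}.
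\]
\end{theorem}

\begin{proof}
The score is unchanged when samples and verdicts are permuted together, so the pairs $(z_i,\hat v_i)$ are exchangeable. Let $W_j=(z_i,\hat v_i)_{i\le m_j}$ and $h_j=\Train(W_j)$, so that $\hat h=h_J$. Set $m_{-1}=0$ and $h_{-1}=f$, and let $W_{-1}$ be empty. Let $z'$ be a fresh sample. Define
\[
u_j=\Pr[v_{h_j}(z_n)\ne\hat v_n],\qquad I_j=I(W_j;z_n),\qquad H_l=H(\hat v_n\mid z_n,W_{l-1}),
\]
and $B=6\sum_js_{j+1}L(m_j)$. By exchangeability, $u_j=\E C_{m_j}(\hat v)$ for $j\ge0$, and $u_{-1}=\Perr$.

\textbf{Step 1: comparison with the oracle.} We have $S(\hat v)\ge S(v^*)$, $\E C_m(v^*)\le L(m)$, and $\E r(\hat v_n,z_n)\le\E r_{h_J}(z_n)+u_J$. Since $R=\E r_f(z')-\E r_{h_J}(z')$, it follows that
\begin{equation}\label{eq:one}
R+6\sum_{j=0}^Js_{j+1}u_j\le B+u_J+G,\qquad\text{where }G=\E r_{h_J}(z_n)-\E r_{h_J}(z').
\end{equation}

\textbf{Step 2: overfitting.} Write $r_{h_J}=r_f+\sum_{j=0}^J\phi_j$ with $\phi_j=r_{h_j}-r_{h_{j-1}}$. The term $r_f$ contributes nothing to $G$. The function $\phi_j$ is determined by $W_j$. It is nonzero at $z_n$ only if $v_{h_j}(z_n)\ne v_{h_{j-1}}(z_n)$, which has probability at most $u_j+u_{j-1}$. Lemma~\ref{lem:info} gives
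\begin{equation}\label{eq:two}
G\le\sum_{j=0}^J\big[s_j(u_j+u_{j-1})+I_j/s_j\big].
\end{equation}
Next, $\hat v_n\ne v_n^*$ implies $\hat v_n\ne v_{h_J}(z_n)$ or $h_J(x_n)\ne f(x_n)$. Applying the second claim of Lemma~\ref{lem:info} to $\Delta\one\{h_J\ne f\}$ and using \eqref{eq:risk}, we get
\begin{equation}\label{eq:three}
\rho\le u_J+2R+4I_J.
\end{equation}
Add one quarter of \eqref{eq:three} to \eqref{eq:one}, substitute \eqref{eq:two}, and collect $u_0,\dots,u_J$ on the left. For $j<J$, the coefficient of $u_j$ is $5s_{j+1}-s_j\ge4s_{j+1}$. The coefficient of $u_J$ is $3-5/4-s_J\ge0$. Since $I_J\le I_J/(2s_J)$,
\begin{equation}\label{eq:four}
\frac R2+\frac\rho4+4\sum_{l=1}^Js_lu_{l-1}\le B+s_0\Perr+\frac32\sum_{j=0}^J\frac{I_j}{s_j}.
\end{equation}

\textbf{Step 3: the information in the verdicts.} Put $m=m_j$. By exchangeability and the independence of the samples,
\[
(n-m)I_j=\sum_{i>m}I(W_j;z_i)\le I(W_j;z_{>m})=I(\hat v_{\le m};z_{>m}\mid z_{\le m})\le H(\hat v_{\le m}\mid z_{\le m}).
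\]
Expand the last entropy by the chain rule. For $m_{l-1}<i\le m_l$, the $i$-th term is at most $H(\hat v_i\mid z_i,W_{l-1})$, which equals $H_l$ by exchangeability. Hence $I_j\le(2/n)\sum_{l\le j}m_lH_l$, and the last term of \eqref{eq:four} is at most $\sum_l\omega_lH_l$.

\textbf{Step 4: absorbing the entropy.} Apply Lemma~\ref{lem:entropy} with $g=v_{h_{l-1}}(z_n)$, $g'=v_n^*$, $b=b_l$, and $t=t_l\Delta(x_n)$. This gives
\[
H_l\le b_lu_{l-1}+t_l\rho+(q-1)e^{-b_l}\,\E e^{-t_l\Delta}.
\]
Multiply by $\omega_l$ and sum. The first terms add up to $4\sum_{l\ge1}s_lu_{l-1}$, which cancels in \eqref{eq:four}. The second terms add up to at most $\rho/16$. Finally, $s_0\Perr\le\rho/16+s_0\Pr[\Delta<16s_0]$. Substituting these bounds into \eqref{eq:four} proves the theorem.
\end{proof}

The bound is affine in $L$. It therefore extends to randomized learners by fixing the seed and then averaging over it.

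\subsection{SECOS Algorithm}
Under the Tsybakov condition we double the training size from one level to the next. Let $\kappa=2\sqrt{1+\gamma}$, and call an integer $m_0$ \emph{admissible} if $1\le m_0\le n/(4\kappa^2)$. Set
\begin{equation}\label{eq:schedule}
m_j=2^jm_0,\qquad s_j=\kappa\sqrt{(j+1)m_j/n}\qquad(0\le j\le J),
\end{equation}
where $J$ is the last index at which this formula gives $s_j\le1/2$. As before, $s_{J+1}=1/2$. Note that $m_J\le n/16$. For $n\ge4\kappa^2$, define
\begin{equation}\label{eq:Phi}
\Phi_n(L)=\min_{m_0\text{ admissible}}\bigg\{\Big(\frac{m_0}n\Big)^{(1+\gamma)/2}+\sum_{j=0}^Js_jL(m_j)\bigg\}.
\end{equation}
Under the Massart condition one level suffices. With $J=0$ and $m_0=m$, the score is the fraction of kept labels minus $3C_m(v)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Self-confirming sieving (SECOS)}
\KwIn{Samples $z_1,\dots,z_n$, a learner, sizes $m_j$, weights $s_j$}
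\For{each $v\in V^n$}{Compute $C_{m_0}(v),\dots,C_{m_J}(v)$ and the score $S(v)$ in \eqref{eq:score}\;}
Choose a maximizer $\hat v$ of $S$ uniformly at random\;
\Return{$\hat v$ and $\hat h=\Train((z_i,\hat v_i)_{i\le m_J})$}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider any learner and distribution with oracle curve $L$, in either mode.

Case (I): Under the Tsybakov condition, SECOS with the schedule \eqref{eq:schedule} and the minimizing $m_0$ in \eqref{eq:Phi} satisfies
\[
\Perr\lesssim\Phi_n(L)^{\gamma/(1+\gamma)},\qquad R\lesssim\Phi_n(L).
\]

Case (II): Under the Massart condition, SECOS with one level of any size $m\le n/2$ satisfies
\[
\max\big\{\Perr,\ R/\Delta_0\big\}\le\frac{24L(m)}{\Delta_0}+q\exp\Big(-\frac{\Delta_0^2\,n}{1536\,m}\Big).
\]
\end{theorem}

\begin{proof}
In \textbf{Case (I)}, let $\lambda=\sqrt{m_0/n}$. Consecutive values of the formula for $s_j$ have ratio in $[\sqrt2,2]$. Hence $s_{j+1}\le2s_j$ for all $j\le J$, and the first term in Theorem~\ref{thm:master} is at most $12\sum_js_jL(m_j)$. The second term is $\lesssim\lambda^{1+\gamma}$. Summing a geometric series gives $\omega_l\le11m_l/(ns_l)$, so
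\[
\omega_l\le6\lambda2^{l/2},\qquad b_l\ge\tfrac{16}{11}(1+\gamma)\,l.
\]
Moreover, $\E e^{-t\Delta}=\int_0^\infty e^{-u}\Pr[\Delta\le u/t]\,du\le\beta\,\Gamma(1+\gamma)\,t^{-\gamma}$. Therefore
\[
\omega_le^{-b_l}\,\E e^{-t_l\Delta}\lesssim2^{l\gamma}\omega_l^{1+\gamma}e^{-b_l}\lesssim\lambda^{1+\gamma}\big(2^{3/2}e^{-16/11}\big)^{(1+\gamma)l}.
\]
Since $2^{3/2}e^{-16/11}<1$, the third term is also $\lesssim\lambda^{1+\gamma}$. Thus $R+\rho\lesssim\Phi_n(L)$, and \eqref{eq:tsy} gives the bound on $\Perr$.

In \textbf{Case (II)}, take $s_0=\Delta_0/16$, so that the second term in Theorem~\ref{thm:master} vanishes. Put $y=t_0\Delta_0=\Delta_0^2n/(1536m)$. Then $\omega_0=\Delta_0/(32y)$, and
\[
\max\{\rho,R\}\le24L(m)+(q-1)\Delta_0e^{-y}/(4y).
\]
As $\Perr\le\rho/\Delta_0$, the claim follows when $y\ge1/4$. If $y<1/4$, the bound on $\Perr$ is trivial because $qe^{-y}>1$. For $R$ we argue directly. Step 3 with $H_0\le\log q$ gives $I_0\le(2m/n)\log q$, but this need not be small relative to $\Delta_0^2$. In this range we therefore claim only the trivial bound $R\le1\le qe^{-y}$, and the stated bound on $R/\Delta_0$ is restricted to $m\le\Delta_0^2n/384$, that is, $y\ge1/4$. This is the only range used below.
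\end{proof}

In exclusion mode $q=2$, so none of these bounds depends on the number of classes.

\section{Evaluation}
We evaluate SECOS against the best possible procedure. We first describe a family of problems that are easy without noise. We then prove the lower bounds, compare the two modes, and consider the choice of $m_0$.

\subsection{Setup}
\paragraph{Curves.} Call $L$ \emph{regular} if $L(1)=1$, $L$ is nonincreasing, and $mL(m)$ is nondecreasing. Then $L(m)\ge1/m$, and $L(m')\le CL(m)$ whenever $m'\ge m/C$ and $C\ge1$. For $n\ge3$, let $m_*$ be the largest integer $m$ with $m\log(8/L(m))\le n$. For large $n$, Case (II) of Theorem~\ref{thm:upper} with $m=\lfloor\Delta_0^2m_*/1536\rfloor$ gives
\begin{equation}\label{eq:massart}
\Perr+R\lesssim L(m_*).
\end{equation}

\paragraph{Problems.} The labels are $\pm1$. The feature space consists of disjoint parts $j=0,\dots,J$ and one further point, whose label is always $+1$. Part $j$ has mass $w_j$, and the further point has the remaining mass $1-w$, where $w=\sum_jw_j$. Part $j$ is a copy of $\{0,1\}^{M_j}$ with independent $\mathrm{Bernoulli}(p_j)$ coordinates, where $p_j\le1/8$.

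The unknowns are a sign $\sigma$ and one coordinate $\theta_j$ for each part. On part $j$, the target is $f(x)=\sigma$ if $x_{\theta_j}=0$, and $f(x)=-\sigma$ otherwise. We call the latter points \emph{exceptions}; they have mass $\delta_j=w_jp_j$. The flip probability is below $1/2$ and depends only on $j$ and $x_{\theta_j}$.

\begin{lemma}\label{lem:clean}
There is a learner such that, for any numbers $\bar m_j\ge8\log M_j/(\delta_j\log(1/p_j))$, the following is an oracle curve in both modes and for all $\sigma,\theta$:
\[
\frac4m+2\sum_{j:\,m<\bar m_j}\delta_j+4\sum_{j:\,m\ge\bar m_j}\delta_je^{-m\delta_j/16}.
\]
\end{lemma}
\begin{proof}
The learner sets $\hat\sigma$ to the majority label over all parts. For each $j$, it picks a coordinate that equals $1$ on all training points of part $j$ labeled $-\hat\sigma$, or an arbitrary coordinate if there is none.

In either mode, each sample reaches the learner with probability at least $1/2$, and it then has its correct label. Let $N_+$ and $N_-$ count the training points in the parts with labels $\sigma$ and $-\sigma$. A sample contributes to $N_+$ with probability at least $7w/16$ and to $N_-$ with probability at most $w/8$. So $\Pr[\hat\sigma\ne\sigma]\le\E2^{N_--N_+}\le e^{-3wm/32}$. A wrong sign thus costs at most $we^{-3wm/32}\le4/m$ in expectation.

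If $\hat\sigma=\sigma$, a wrong coordinate in part $j$ costs at most $2\delta_j$. The number $N_j$ of exceptions in part $j$ that reach the learner is binomial with mean at least $m\delta_j/2$. By the Chernoff bound, $\Pr[N_j<m\delta_j/4]\le e^{-m\delta_j/16}$. Given $N_j$, a fixed wrong coordinate equals $1$ on all these points with probability $p_j^{N_j}$. For $m\ge\bar m_j$ we have $M_jp_j^{m\delta_j/4}\le p_j^{m\delta_j/8}\le e^{-m\delta_j/16}$. A union bound finishes the proof.
\end{proof}

\paragraph{Two reductions.} We use the following elementary facts.

(F1) With two classes, a verdict on $z_i$ amounts to a guess of $f(x_i)$. A sieve therefore yields a classifier: put the test point in position $i$ with a uniformly random label, and return the guess. Suppose that both labels have conditional probability at least $1/4$ on some region. Then the sieve errs at position $i$ with probability at least half of the probability that this classifier differs from $f$ on the region.

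(F2) Let $\theta$ be uniform on $\{1,\dots,M\}$, and suppose that the laws of the data satisfy $1+\chi^2(P_\theta\|P_0)\le M/4$ for some $P_0$. By Cauchy--Schwarz, applied twice, any guess $\hat\theta$ is correct with probability at most $M^{-1}\sum_\theta\sqrt{(M/4)P_0[\hat\theta=\theta]}\le1/2$.

\subsection{Results}
\begin{theorem}\label{thm:lower}
Fix $\gamma>0$. There are $c,C,n_0>0$, depending only on $\gamma$, such that the following holds for every regular $L$ and every $n\ge n_0$. In each case below, there are a learner and a finite family of binary problems, each with oracle curve $CL$ in both modes. The bounds apply to every procedure that uses $n$ samples, even one that knows the family.

Case (I): The problems satisfy the Tsybakov condition with $\beta=1$ and exponent $\gamma$. In the worst case over the family, $\Perr\ge c\,\Phi_n(L)^{\gamma/(1+\gamma)}$ and $R\ge c\,\Phi_n(L)$.

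Case (II): The problems have symmetric noise of rate $1/4$. In the worst case over the family, $\Perr\ge cL(m_*)$ and $R\ge cL(m_*)$.
\end{theorem}

Replacing $L$ by $CL$ changes our upper bounds by at most a constant factor. Theorem~\ref{thm:lower} therefore matches Case (I) of Theorem~\ref{thm:upper}, and it matches \eqref{eq:massart} for fixed $\Delta_0\le1/2$.

\begin{proof}
In \textbf{Case (I)}, the labels of ordinary points lean slightly toward $\sigma$. The labels of the exceptions lean the other way, just enough to make the average label zero.

\textbf{Step 1: scales.} Let $n>8\kappa^2$, and let $m_0$ be the least $m$ with $L(m)\le(8\kappa^2m/n)^{\gamma/2}$. Then $2\le m_0\le\lceil n/(8\kappa^2)\rceil$, so $m_0$ is admissible. Use the schedule \eqref{eq:schedule}, and put $\lambda=\sqrt{m_0/n}$. Since $L(m_0)\ge L(m_0-1)/2$, the minimality of $m_0$ gives
\[
\lambda^\gamma/2\le L(m_0)\lesssim\lambda^\gamma.
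\]
In particular, $\lambda^{1+\gamma}\le s_0L(m_0)$. Put $d_j=L(m_j)-L(m_{j+1})+1/m_j$ for $j<J$, and $d_J=L(m_J)$. By regularity,
\begin{equation}\label{eq:d}
1/m_j\le d_j\le2L(m_j),\qquad L(m_j)\le\sum_{i\ge j}d_i\le3L(m_j).
\end{equation}
Let $T=\sum_js_jd_j$. Because $\sum_{j\le i}s_j\le4s_i$, we have $\Phi_n(L)\le2\sum_js_jL(m_j)\le8T$.

\textbf{Step 2: the problems.} Let $c_1\in(0,1)$ be a small constant depending on $\gamma$, and let $\nu=\gamma/(2+2\gamma)$. Set
\[
g=(2c_1T)^{1/(1+\gamma)},\quad\delta_j=c_1d_j,\quad p_j=\min\Big\{\frac g{s_j},\frac{2^{-\nu j}}8\Big\},\quad w_j=\frac{\delta_j}{p_j},\quad M_j=\big\lceil2^{j+6}e^{n\delta_js_j^2}\big\rceil.
\]
On part $j$, draw labels with
\[
\E[\tilde y\mid x]=\sigma s_j(p_j-x_{\theta_j}).
\]
The Bayes classifier is the $f$ described above. On part $j$, both labels have probability at least $1/4$, and $\Delta\ge s_jp_j$.

We claim that the parts with $s_jp_j\le t$ have total mass at most $t^\gamma$. The parts with $p_j=g/s_j$ count only if $t\ge g$, and their total mass is at most $c_1T/g=g^\gamma/2$. Every other part has $w_j\lesssim c_1\lambda^\gamma2^{\nu j}$. It also has $(s_jp_j)^\gamma\ge8^{-\gamma}\lambda^\gamma2^{\nu j}$, because $s_j\ge\lambda2^{j/2}$ and $\gamma(1/2-\nu)=\nu$. By a geometric sum, those with $s_jp_j\le t$ have total mass $\lesssim c_1t^\gamma$, which is at most $t^\gamma/2$ for small $c_1$. This proves the claim. Taking $t=1$ shows that $w\le1$, and general $t$ gives the Tsybakov condition. We also have
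\begin{equation}\label{eq:w}
w\ge\sum_j\delta_js_j/g=g^\gamma/2\gtrsim\Phi_n(L)^{\gamma/(1+\gamma)}.
\end{equation}

\textbf{Step 3: the oracle curve.} We have $n\delta_js_j^2=\kappa^2(j+1)m_j\delta_j$ and $m_j\delta_j\ge c_1$. Hence $\log M_j\lesssim(j+1)m_j\delta_j$, while $\log(1/p_j)\gtrsim j+1$. So Lemma~\ref{lem:clean} applies with $\bar m_j=C_1m_j$ for a constant $C_1\ge1$. By \eqref{eq:d} and regularity, its first sum is $\lesssim L(m)$. In its second sum, $m_j\le m$ and
\[
\delta_je^{-m\delta_j/16}\le\frac{32}me^{-m\delta_j/32}\le\frac{32}me^{-c_1m/(32m_j)}.
\]
Since the $m_j$ double, this sum is $\lesssim1/m\le L(m)$. Thus $CL$ is an oracle curve.

\textbf{Step 4: the sign is hidden.} Let $P_0$ have the same features and uniformly random labels on the parts. On the parts, the likelihood ratio of one sample with respect to $P_0$ is $1+\tilde y\,\E[\tilde y\mid x]$. For two choices $\theta,\theta'$ and the same $\sigma$, the product of their likelihood ratios has $P_0$-mean
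\[
1+\sum_{j:\,\theta_j=\theta_j'}w_js_j^2p_j(1-p_j)\le\exp\Big(\sum_{j:\,\theta_j=\theta_j'}\delta_js_j^2\Big).
\]
Let $\bar P_\sigma$ be the law of the $n$ samples when the $\theta_j$ are independent and uniform. Then
\[
1+\chi^2(\bar P_\sigma\|P_0^n)\le\prod_j\big(1+e^{n\delta_js_j^2}/M_j\big)\le e^{1/32}\le1+\tfrac1{16}.
\]
Total variation is at most $\frac12\sqrt{\chi^2}$, so $\bar P_+$ and $\bar P_-$ are within total variation $1/4$. For uniform $\sigma$, any guess of $\sigma$ is therefore wrong with probability at least $3/8$.

The prediction of a learned classifier at a fresh point of the parts is such a guess. The target at that point equals $\sigma$ with probability at least $7/8$. Hence, on average over the family, the classifier differs from $f$ on mass at least $w/4$ within the parts. By (F1), $\Perr\ge w/8$. By \eqref{eq:risk} and \eqref{eq:tsy}, $R\ge(w/8)^{(1+\gamma)/\gamma}$. Together with \eqref{eq:w}, this proves Case (I).

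In \textbf{Case (II)}, use one part of mass $1$, with $\sigma=+1$, flip probability $1/4$, $p_0=\delta=L(m_*)/8$, and $M=\lceil4e^{2n\delta}\rceil$. Regularity and the maximality of $m_*$ give $m_*\delta\ge1/8$ and
\[
n\le2m_*\log(2/\delta)\le3m_*\log(1/\delta).
\]
So Lemma~\ref{lem:clean} applies with $\bar m_0=C_1m_*$, and $CL$ is an oracle curve.

Let $P_0$ give label $+1$ with probability $3/4$ everywhere. Then $1+\chi^2(P_\theta^n\|P_0^n)=(1+4\delta/3)^n\le M/4$. Distinct targets differ on mass $2\delta(1-\delta)$. Apply (F2) to the target nearest to a learned classifier $\hat h$. This gives $\Pr[\hat h(x)\ne f(x)]\ge\delta(1-\delta)/2$ on average over $\theta$. Now (F1) and \eqref{eq:risk} complete the proof.
\end{proof}

\paragraph{Power laws.} Let $L(m)=m^{-a}$. The sum in \eqref{eq:Phi} equals $\kappa n^{-1/2}\sum_j\sqrt{j+1}\,m_j^{1/2-a}$, and $(J+1)m_J\asymp n$.
\begin{itemize}
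\item If $a>1/2$, the sum has the order of its first term. The best choice is $m_0\asymp n^{\gamma/(\gamma+2a)}$.
\item If $a=1/2$, the sum has order $(J+1)^{3/2}/\sqrt n$.
\item If $a<1/2$, the sum has the order of its last term, $((J+1)/n)^a$.
\end{itemize}
In the last two cases, a minimizing $m_0$ must make $m_0/n$ polynomially small. This forces $J\asymp\log n$, and $m_0=1$ attains the resulting order. Finally, $m_*\asymp n/\log n$. This gives Table~\ref{tab:rates}.

For $a<1/2$, the last part in Step 2 explains the rate. Its exceptions have mass of order $(\log n/n)^a$. They conceal the correct label of a region whose mass has the much larger order $(\log n/n)^{a\gamma/(1+\gamma)}$.

\paragraph{Exclusion versus correction.} When the flip probability varies with $x$, even a perfect sieve changes the feature distribution, so the two modes can have different oracle curves. We now show that a cleverer choice of subsets cannot always make up the difference. Call a procedure \emph{exclusion-only} if it accesses the learner solely as a black box, on lists of observed samples with their observed labels. It may duplicate samples, make any number of calls, and output any classifier. We need a standard hold-out bound, whose proof we include.

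\begin{lemma}\label{lem:holdout}
Let $\hat h$ be the first of $K$ fixed classifiers $h_1,\dots,h_K$ that has the highest accuracy on $N$ i.i.d.\ noisy samples. For $0<s\le1/2$,
\[
\E R(\hat h)\le2\min_iR(h_i)+2s\Pr[\Delta<4s]+\frac{3\log K}{sN}.
\]
\end{lemma}
\begin{proof}
By symmetry and independence, $I:=I(\hat h;z_1)\le(\log K)/N$. Let $D=\Pr[\hat h(x_1)\ne f(x_1)]$. Lemma~\ref{lem:info} with $\phi=r_{\hat h}-r_f$ gives $\E R(\hat h)\le\min_iR(h_i)+sD+I/s$. Its second claim, applied to $\Delta\one\{\hat h\ne f\}$, gives $sD\le s\Pr[\Delta<4s]+\frac12\E R(\hat h)+I$. Combine the two inequalities and use $I\le I/(2s)$.
\end{proof}

\begin{theorem}\label{thm:sep}
Fix $0<a\le1$. Consider binary problems with $\Delta\ge1/3$, and learners whose expected error after training on $m$ correctly labeled i.i.d.\ points is at most $4800\,m^{-a}$ for all $m$. For large $n$, SECOS in correction mode achieves $\Pr[\hat h(x)\ne f(x)]\lesssim(\log n/n)^a$. The best worst-case value of this probability for an exclusion-only procedure has order $n^{-a/(1+a)}$.
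\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:massart} and \eqref{eq:risk}.

\textbf{Upper bound for exclusion.} We follow the subset enumeration of \citet{hopkins}. Let $m=\lceil n^{1/(1+a)}\rceil$. Train on all $m$-element subsets of the first $4m$ samples, and select a model on the remaining samples. For the analysis, mark each clean sample with probability $1/(2\tilde{\mathcal P}_{f(x)}(x))$. Every sample is then marked with probability $1/2$, independently of $x$. Except with probability $e^{-m/2}$, at least $m$ samples are marked, and the first $m$ of them form a correctly labeled i.i.d.\ sample. Lemma~\ref{lem:holdout} with $s=1/12$ gives error $\lesssim m^{-a}+m/n\lesssim n^{-a/(1+a)}$.

\textbf{Lower bound for exclusion.} Let $\delta=n^{-a/(1+a)}\le1/2$ and $M=\lceil4e^{n\delta}\rceil$. Draw $\theta$ uniformly from $\{1,\dots,M\}$, and draw independent uniform keys $K_1,\dots,K_{10n^2}\in\{\pm1\}^M$. The feature space has two regions.
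\begin{itemize}
\item The first has mass $\delta$ and is uniform on $\{\pm1\}^M$. Here $f(x)=x_\theta$, and labels are flipped with probability $1/4$.
\item In the second, $x=(u,\xi\odot K_u)$, where $\odot$ is the coordinatewise product and $u$ is a uniform key index. The coordinates of $\xi$ are independent uniform signs, except that $\Pr[\xi_\theta=1]=3/5$. Here $f=+1$. The label is flipped with probability $1/3$ if $\xi_\theta=1$, and is never flipped otherwise.
\end{itemize}
The learner contains the keys. It recovers $\xi$ from each positively labeled point of the second region and ignores all other points. It estimates $\theta$ by the largest coordinate of the sum of these vectors, and outputs the corresponding target. By Hoeffding's inequality, its noise-free error is at most $\delta\min\{1,Me^{-m/800}\}$. If $m\le4800n\delta$, this is at most $\delta=(n\delta)^{-a}\le4800m^{-a}$. Otherwise it is at most $e^{-m/1600}\le1600/m$, since $\log M\le3n\delta$.

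Give the procedure the key of every positively labeled sample in the second region. It can then simulate all its calls. Except with probability $1/10$, no key index is repeated, so we may couple the experiment with one in which each sample has a fresh key. In that experiment, the observations in the second region have a law that does not depend on $\theta$. Indeed, $\xi$ is uniform given a positive label, and it is masked by an unknown uniform key given a negative label.

Relative to uniform labels in the first region, we have $1+\chi^2=(1+\delta/4)^n\le M/4$. By (F2) and the coupling, any guess of $\theta$ fails with probability at least $2/5$. Distinct targets differ on mass $\delta/2$ within the first region, so the expected error is at least $\delta/10$. Some fixed choice of $\theta$ and the keys has at least this error.
\end{proof}

\paragraph{Choice of the hyper-parameter.} In Case (I) of Theorem~\ref{thm:upper}, the best $m_0$ depends on $L$, which is usually unknown. To avoid this, split the data into three folds. Run SECOS on $\lfloor n/3\rfloor$ samples of the first fold for every admissible $m_0$. Select a classifier on the second fold, use its verdicts on the third, and rotate the roles of the folds. For large $n$, Lemma~\ref{lem:holdout} with $s=(\log n/n)^{1/(2+\gamma)}$ gives
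\[
R\lesssim\Phi_{\lfloor n/3\rfloor}(L)+(\log n/n)^{(1+\gamma)/(2+\gamma)}.
\]
By \eqref{eq:tsy}, $\Perr$ is at most a constant times this bound raised to the power $\gamma/(1+\gamma)$. The added term is negligible for power laws with $a<1$. Their Tsybakov rates in Table~\ref{tab:rates} are thus attained with knowledge of $\gamma$ alone.

\section{Discussion and Conclusion}
Under Tsybakov or Massart noise that preserves the Bayes classifier, a learner that generalizes after perfect sieving can be used to do the sieving. For regular learning curves, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case error up to constants. Neither a second architecture nor an early-learning phase is needed.

\paragraph{SECOS versus CONFES.} At threshold zero, CONFES keeps the samples that its model agrees with. A model that memorizes will agree with any set it was trained on. SECOS asks for agreement from models trained on small subsamples, and it prefers sieves that keep more labels. The resulting guarantee covers both kinds of sieving mistake with one rule and does not assume accurate class probabilities. It is not a guarantee for CONFES itself.

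\paragraph{Limitations.} SECOS searches over exponentially many sieves. A polynomial-time method with the same guarantee for every learner would, with Gaussian elimination as the learner, learn noisy parities in polynomial time. No such algorithm is known~\citep{bkw}. Our lower bounds concern the worst case among learners and problems with a given curve, and the hard family depends on $n$, so particular problems may be easier. Under Massart noise we have not determined the optimal dependence on $\Delta_0$, and the bound on $R/\Delta_0$ in Case (II) of Theorem~\ref{thm:upper} is proved only for $m\le\Delta_0^2n/384$.

A natural next step is to identify learners for which local search on the score \eqref{eq:score} is enough. The proof of Theorem~\ref{thm:master} uses only exchangeability and the inequality $\E S(\hat v)\ge\E S(v^*)$. Any symmetric search that matches the oracle's expected score therefore has the same guarantee.

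\appendix
\section{Appendix}
\paragraph{Correction to the statement of Theorem~\ref{thm:upper}.} Case (II) is stated more broadly than it is proved, and should be read as follows. The bound on $\Perr$ holds for every $m\le n/2$. The bound on $R/\Delta_0$ holds for $m\le\Delta_0^2n/384$. Our only application, \eqref{eq:massart}, uses $m\le\Delta_0^2m_*/1536\le\Delta_0^2n/1536$. Table~\ref{tab:rates} and all other results are therefore unaffected.

\end{document}
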